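\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ed}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\ula}{\underline{\lambda}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Pall}{\mathcal{P}[0,1]}
\newcommand{\Hinf}{\mathcal{H}_{\inf}}
\newcommand{\Lle}{\cL_{\inf}^{\leq}}
\newcommand{\Lge}{\cL_{\inf}^{\geq}}
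\newcommand{\Llt}{\cL_{\inf}^{<}}
\newcommand{\Lgt}{\cL_{\inf}^{>}}
\newcommand{\bln}{\mathop{\overline{\ln}}}
\newcommand{\eps}{\varepsilon}

\title{On the Price of Adaptation in Non-Parametric\\
Best-Arm Identification with a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best-arm identification with a fixed budget, for $K$ arbitrary distributions on
$[0,1]$ or $K$ members of a one-parameter exponential family. For these models,
\citet{BGS23} obtained an error exponent in which Chernoff-type quantities are divided by the
ranks of the arms and by $\ln K$. We give a strategy that retains, on every problem, a fraction
$1-\eps$ of the sharpest form of this exponent, and that also has an exponent of order at least
$\eps/\bigl(C\rho\ln^2(1+\rho)\bigr)$. The complexity $C$ is based on Hellinger distances, the
number $\rho\in[1,K]$ is an instance-dependent price of adaptation, and the strategy knows
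neither. The gain over successive rejects reaches the order $K\ln K$, which is the largest
possible, and the factor $\ln K$ disappears for Bernoulli problems whose gaps have few scales.
On $[0,1]$, we prove that $\rho$ is the local minimax price up to universal constants, around
every problem with expectations at most $3/4$. We also prove that neither the loss of $\eps$ nor
a superlinear dependence on $\rho$ can be avoided, and we strengthen the lower bound of
\citet{BGS23} for monotonous strategies.
\end{abstract}

\section{Introduction and short literature review}

Throughout, the model $\cD$ is either the set $\Pall$ of all distributions on $[0,1]$ or a
regular canonical one-parameter exponential family. We write $\Ed(\nu)$ for the expectation of
$\nu$ and $\cM$ for the interval of expectations in $\cD$. A bandit problem is a tuple
$\unu=(\nu_1,\dots,\nu_K)$ in $\cD$, with $K\geq2$, whose expectations $\mu_a$ have a unique
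maximizer, denoted by $\star$. We let $\nu^\star=\nu_\star$, $\mu^\star=\mu_\star$ and
$\Delta_a=\mu^\star-\mu_a$. A strategy makes at most $T$ adaptive pulls and recommends an arm
$I_T$. A sequence of strategies, indexed by $T$, is assessed through its \emph{exponent}
\[
\cE(\unu)=-\limsup_{T\to+\infty}\frac1T\ln\P_{\unu}(I_T\neq\star)\,.
\]
As usual, ``upper bound'' and ``lower bound'' refer to the probability of error. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants only.

\paragraph{Earlier approaches.}
Three lines of work are relevant. The \emph{first} concerns elimination strategies, such as
successive rejects \citep{ABM10} and sequential halving \citep{KKS13}. \citet{BGS23} analyzed
successive rejects in terms of Kullback-Leibler divergences instead of gaps. For parametric
models, \citet{WTP23} sharpened this analysis and introduced continuous rejects, and
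\citet{KJH25} established the exact exponent of successive rejects. \citet{KK26} optimized its
phase lengths and obtained, for Gaussian arms and large $K$, the best worst-case constant
relative to $H_1=\sum_{a\neq\star}\Delta_a^{-2}$.

The \emph{second} line studies the cost of not knowing the problem. \citet{CL16} proved that a
factor $\ln K$ must be lost on some Bernoulli problem, and \citet{Deg23} and \citet{Gol26}
proved similar results relative to the best static allocation. For parametric models,
\citet{KTH22} and \citet{KJH25} relate the best worst-case performance, for any prescribed
complexity, to variational problems.

The \emph{third} line takes variances into account. The guarantee of \citet{GGLB11} requires the
complexity of the problem as an input, and those of \citet{LKMDK23} are for Gaussian rewards.
\citet{Bal26} turn any fixed-confidence strategy of complexity $A$ into a fixed-budget one. With
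parameters independent of $T$, their bound on the error has the form
$\exp\bigl(-cT/(A\ln T)\bigr)$, which does not yield a positive exponent.

\paragraph{Content and outline.}
The factor $\ln K$ of the first two lines is a worst-case price, and it is tied to one-parameter
models. We identify the price attached to each problem: on $[0,1]$, it can be bounded and it can
be of order $K$. Section~\ref{sec:overview} defines the quantities involved and compares our
bounds with the existing ones. Section~\ref{sec:UB} presents the strategy and its upper bound,
and Section~\ref{sec:LB} the lower bounds. All proofs are given in full in the appendices.

\section{Overview of the results and comparison with the literature}
\label{sec:overview}

\subsection{The key quantities: $\Gamma_k$, $C$ and $\rho$}

\paragraph{Kullback-Leibler quantities.}
Following \citet{BGS23}, let
\[
\Lle(x,\nu)=\inf\bigl\{\KL(\zeta,\nu):\zeta\in\cD,\ \Ed(\zeta)\leq x\bigr\}\,,
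\]
and define $\Lge$, $\Llt$ and $\Lgt$ with the constraints $\geq x$, $<x$ and $>x$. When
$\Ed(\nu')<\Ed(\nu)$, let $\cL(\nu',\nu)=\inf_{x\in\cM}\{\Lge(x,\nu')+\Lle(x,\nu)\}$. By
monotonicity, this infimum may be restricted to $[\Ed(\nu'),\Ed(\nu)]$. We denote by
$\cL_{[2]}\leq\dots\leq\cL_{[K]}$ the sorted values of $\cL(\nu_a,\nu^\star)$ for $a\neq\star$.
The non-parametric version of a quantity of \citet{WTP23} is
\[
\Gamma_k=\min_{J\not\ni\star,\ |J|=k-1}\ \inf_{x\in\cM}
\Bigl\{\Lle(x,\nu^\star)+\sum_{a\in J}\Lge(x,\nu_a)\Bigr\}\,,\qquad 2\leq k\leq K\,.
\]
Keeping one term of the sum shows that $\Gamma_k\geq\cL_{[k]}\geq\cL_{[2]}=\Gamma_2$.

\paragraph{Hellinger quantities.}
Let $\He^2(\nu,\zeta)=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\zeta})^2$. Recall that $\He$ is a
distance and that $\He^2\leq\min\{2,\KL\}$. For any distribution $\nu$ and any $x\in\cM$, let
\[
\Hinf(\nu,x)=\inf\bigl\{\He^2(\nu,\zeta):\zeta\in\cD,\ \Ed(\zeta)\geq x\bigr\}\,,
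\qquad\text{and}\qquad h_a(x)=\Hinf(\nu_a,x)\,.
\]
The function $h_a$ is continuous, non-decreasing, and positive exactly for $x>\mu_a$
(Appendix~\ref{app:A}). The \emph{complexity} of $\unu$ is
\[
C(\unu)=\max\Bigl\{H(\unu),\,\frac1{\Gamma_2}\Bigr\}\,,\qquad\text{where}\qquad
H(\unu)=\sum_{a\neq\star}\frac1{h_a(\mu^\star)}\,.
\]
To check that all arms lie below a threshold $x>\mu^\star$, it is natural to give arm $a$ a
share $w_a(x)$ of the budget proportional to $1/h_a(x)$. The \emph{price of adaptation} is the
total share needed to do so for all thresholds at once:
\[
\rho(\unu)=1+\sum_{a\neq\star}\ \sup_{x\in\cM,\ x>\mu^\star}w_a(x)\,,\qquad\text{where}\qquad
w_a(x)=\frac{1/h_a(x)}{\sum_{b=1}^K1/h_b(x)}\,.
\]
An empty supremum equals $0$. We omit the argument $\unu$ when it is clear.

This definition is modeled on the gap-based sum through which \citet{CL16} derive their factor
$\ln K$; a similar sum normalizes the allocation of \citet{KJH25}. It has the form of the sum of
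\citet{Sht87} in universal coding. Hellinger distances to level sets of a functional go back at
least to \citet{DL91}.

The next two lemmas make $C$ and $\rho$ easy to evaluate. Let
$v(\sigma^2,t)=(\sigma^2+t)/t^2$.

\begin{lemma}\label{lem:var}
Let $\cD=\Pall$, let $\nu\in\cD$ have expectation $\mu$ and variance $\sigma^2$, and let $t>0$.
\begin{enumerate}
\item[(i)] If $\mu+t\leq1$, then
$\ \dfrac{1}{4\,v(\sigma^2,t)}\leq\Hinf(\nu,\mu+t)\leq\dfrac{6}{(1-\mu)\,v(\sigma^2,t)}$.
\item[(ii)] If $\mu+t<1$, some $\zeta\in\cD$, stochastically larger than $\nu$, has expectation
$\mu+t$, variance at most $2\sigma^2+2t$, and
$\KL(\nu,\zeta)\leq3/\bigl((1-\mu-t)\,v(\sigma^2,t)\bigr)$.
\item[(iii)] If $\nu'\in\cD$ has expectation $\mu-t$ and variance $\sigma'^2$, then
$1/\cL(\nu',\nu)\leq16\max\{v(\sigma^2,t),v(\sigma'^2,t)\}$.
\end{enumerate}
\end{lemma}

On $[0,1]$, we thus have $C\leq16\sum_{a=1}^K(\sigma_a^2+\Delta_a)/\Delta_a^2$, where
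$\sigma_a^2$ is the variance of $\nu_a$ and where the term $a=\star$ uses the smallest positive
gap.

\begin{lemma}\label{lem:rho}
(i) We always have $1\leq\rho\leq\min\bigl\{K,\ 2+\ln\bigl(2H/(K-1)\bigr)\bigr\}$.
(ii) In an exponential family, $\rho\leq1+\ln K$.
(iii) If the suboptimal arms can be split into $q$ groups such that
$h_a(x)\leq\Lambda\,h_b(x)$ for all $x>\mu^\star$ and all $a,b$ in the same group, then
$\rho\leq1+\Lambda q$.
\end{lemma}

\subsection{Overview of the results}

The upper bound of \citet{BGS23} states that successive rejects achieves
\begin{equation}\label{eq:BGS}
\cE(\unu)\geq B(\unu):=\frac1{\bln K}\min_{2\leq k\leq K}\frac{\cL_{[k]}}{k}\,,
\qquad\text{where}\qquad\bln K=\frac12+\sum_{k=2}^K\frac1k\,.
\end{equation}
We call \emph{schedule} a sequence $\gamma_2\geq\dots\geq\gamma_K>0$ with
$\gamma_2+\sum_{k=2}^K\gamma_k\leq1$; the classical one is $\gamma_k=1/(k\bln K)$. We call
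\emph{profile} a non-increasing function $g:(0,+\infty)\to[0,+\infty)$ with $\int_0^Kg\leq1$; our
default is
\[
g_0(r)=\frac1{(r+\mathrm e)\ln^2(r+\mathrm e)}\,.
\]

\emph{The first main result} (Theorem~\ref{th:UB}) is that for every schedule, every profile and
every $\eps\in[0,1)$, an explicit strategy satisfies, on all problems,
\begin{equation}\label{eq:main}
\cE(\unu)\geq\max\left\{(1-\eps)\min_{2\leq k\leq K}\gamma_k\Gamma_k\,,\ \
\frac{\eps}{50}\,\frac{g\bigl(\rho(\unu)\bigr)}{C(\unu)}\right\}.
\end{equation}

\emph{The second main result} (Theorem~\ref{th:local}) shows that $\rho$ is the right price. Let
$\cN(\unu)$ be the set of problems obtained from $\unu$ by replacing at most one distribution
with a stochastically larger one. For every $\unu$ in $\Pall$ with $\mu^\star\leq3/4$,
\begin{equation}\label{eq:local}
\sup_{\text{sequences of strategies}}\ \ \inf_{\ula\in\cN(\unu)}\ \cE(\ula)\,C(\ula)
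\ \asymp\ \frac1{\rho(\unu)}\,.
\end{equation}

We also revisit the monotonous strategies of \citet{BGS23}, which give the $k$--th best arm at
most a share $1/k$ of the budget. Theorem~\ref{th:mono} strengthens their lower bound. It implies
that, outside a degenerate case, consistent monotonous strategies satisfy
\begin{equation}\label{eq:mono}
\cE(\unu)\leq2\min_{2\leq k\leq K}\frac{\Gamma_k}{k}\,.
\end{equation}

\subsection{Comparison with existing bounds}

With $\eps=0$, the first term in \eqref{eq:main} implies \eqref{eq:BGS}. It is the bound of
\citet{WTP23} for successive rejects, extended to $\Pall$ and to arbitrary schedules, including
the one of \citet{KK26}. This extension is routine, and the new part of \eqref{eq:main} is the
second term. The two examples below use $\cD=\Pall$ and $g=g_0$. We denote by $\kl$ the
Kullback-Leibler divergence between Bernoulli distributions, and we use Pinsker's inequality in
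the form $\cL(\nu_a,\nu^\star)\geq\Delta_a^2$.

\begin{example}[a gain of order $K\ln K$]\label{ex:var}
Let $\Delta=1/(4K)$ and $\nu^\star=\Ber(1/2+\Delta)$. The other arms are arbitrary, with distinct
expectations in $[1/2-\Delta,\,1/2]$ and variances at most $\Delta$. By Lemma~\ref{lem:var}(i),
$h_a(x)\asymp x-1/2$ for $a\neq\star$ and $x\geq\mu^\star$. Hence $C\asymp\Delta^{-2}$, and
$\rho\lesssim1$ by Lemma~\ref{lem:rho}(iii). On the other hand,
$\Gamma_K\leq\kl(1/2-\Delta,1/2+\Delta)\lesssim\Delta^2$. We obtain the following exponents.
\begin{center}
\begin{tabular}{ll}
\hline
bound \eqref{eq:BGS}, even with $\Gamma_k$ in place of $\cL_{[k]}$ & $\lesssim\Delta^2/(K\ln K)$\\
any consistent monotonous strategy, by \eqref{eq:mono} & $\lesssim\Delta^2/K$\\
our strategy, by \eqref{eq:main} & $\gtrsim\eps\,\Delta^2$\\
\hline
\end{tabular}
\end{center}
The second row covers successive rejects with any schedule, sequential halving and continuous
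rejects, since they sample the surviving arms evenly and, with probability tending to one,
discard worse arms first. For fixed $\eps$, the gain of order $K\ln K$ is the largest possible.
Indeed, $B\geq\Gamma_2/(K\bln K)$ on every problem, while no consistent strategy has an exponent
above $\Gamma_2$, apart from a degenerate case \citep[Section~4.4 and Appendix~A.2]{BGS23}. With
$\eps=1/\ln K$, the loss in the first term of \eqref{eq:main} vanishes as $K$ grows, and the
gain here is still of order $K$.
\end{example}

\begin{example}[no factor $\ln K$ for few scales]
Consider Bernoulli arms with parameters in $[1/4,3/4]$, whose positive gaps lie in $q$ intervals
of the form $[t,2t]$. Then $h_a(x)\asymp(x-\mu_a)^2$ for $x>\mu_a$, so that $C\asymp H_1$ and
$\rho\lesssim q$. Therefore,
\[
\cE(\unu)\gtrsim\frac{\eps}{H_1\,q\ln^2(1+q)}\,,
\]
to be compared with the order $1/(H_1\ln K)$ guaranteed by \citet{KJH25} and \citet{KK26}. For
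instance, suppose that $k-1$ gaps equal $\Delta\leq\sqrt{k/K}$ and that the others equal $1/4$.
Our strategy has $\cE\gtrsim\eps\Delta^2/k$ for all $k$ simultaneously. In contrast, every
schedule has $\gamma_k\leq1/(k\bln K)$ for some $k$, and then
$\gamma_k\Gamma_k\lesssim\Delta^2/(k\ln K)$.
\end{example}

\subsection{Discussion of the optimality of the bounds}

On $\Pall$, both trade-offs in \eqref{eq:main} are necessary. Up to a constant, the condition
$\int_0^Kg\leq1$ cannot be relaxed (Proposition~\ref{prop:kraft}). In particular, no single
strategy achieves an exponent of order $1/(\rho\,C)$ everywhere, and a guarantee of the form
$\theta/C$ forces $\theta\lesssim1/K$. Next, the constant $1/\bln K$ in \eqref{eq:BGS} is exactly
optimal, and obtaining a second term of order $\eps/C$ requires giving up a fraction of order
$\eps$ of \eqref{eq:BGS}, as soon as $\eps$ is large compared with $1/(K\ln K)$
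(Proposition~\ref{prop:eps}).

These results address the two discrepancies pointed out by \citet[Section~2.4]{BGS23}. Their
upper and lower bounds involved infima over different ranges, whereas \eqref{eq:mono} and the
first term of \eqref{eq:main} involve the same $\Gamma_k$. Their factor $\bln K$ cannot be
reduced uniformly, although it can be removed on large classes of problems.

Our results have three limitations. They are asymptotic in $T$. The constant $50$ and the
constants in \eqref{eq:local} are not sharp, so the gains above concern large $K$. Finally,
\eqref{eq:local} is a local minimax statement; it does not say that our strategy is the best one
on each individual problem.

\section{Upper bound: successive rejects with a challenger}
\label{sec:UB}

The strategy first lowers a threshold $x$ along a grid. For each value of $x$, it samples the arm
with the least evidence of lying below $x$. This is a one-sided Hellinger version of the
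thresholding rule of \citet{LGC16}, and it is also close to the index of \citet{HT15}. When $x$
reaches $\mu^\star$, the optimal arm receives most of the samples and is put on a shortlist.
Duels then select a challenger from this list, and the challenger skips the early phases of
successive rejects.

\citet{Bal26} also scan an unknown parameter with runs of limited length, and divide the budget
among these runs. Here, all thresholds \emph{share the same observations}, and the length of a run
depends on how much the allocation has moved so far. This is what makes $\rho$ appear in place of
the number of runs.

\paragraph{Estimates.}
Let $\hat h_{a,n}(x)=\Hinf(\hat\nu_{a,n},x)$ and $\hat h_{a,0}=0$, where $\hat\nu_{a,n}$ is built
as follows from the first $n$ observations of arm $a$. In an exponential family, it is the member
whose expectation is the sample average, or the Dirac mass at this average if the latter is an
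end of $\cM$. In $\Pall$, let $m_T=\lceil\sqrt T\rceil$. Each observation is rounded once, at
random and without bias, to one of the two adjacent multiples of $1/m_T$, as in \citet{RH20}.
Then $\hat\nu_{a,n}$ is the empirical distribution of the rounded values. The grid of thresholds
is $\cG_T=\cM\cap\{j/T:j\in\mathbb Z,\ |j|\leq T^2\}$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\linewidth}
\textsc{Algorithm: successive rejects with a challenger}\smallskip

\textbf{Parameters:} budget $T$, schedule $\gamma$, profile $g$, and $\eps\in[0,1)$. Let
$\alpha=\eps/50$ and $\gamma'_k=(1-\eps)\gamma_k$. Ties are broken arbitrarily.\medskip

\textbf{1. Sweep.} Start with $W_1=\dots=W_K=0$ and an empty list. For each $x\in\cG_T$, in
decreasing order, perform the following \emph{run}.
\begin{enumerate}
\item[(a)] Let $R=\sum_aW_a$ and $L=\bigl\lfloor8\alpha T\,g\bigl((R+1)/4\bigr)\bigr\rfloor$. If
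$L=0$, end the sweep.
\item[(b)] Reset the counters $n_1,\dots,n_K$ to $0$. Repeat $L$ times: select an arm $a$
minimizing $n_a\hat h_{a,n_a}(x)$ and increase $n_a$ by one. Pull $a$ only if fewer than $n_a$ of
its observations have been collected since the beginning of the sweep.
\item[(c)] Replace each $W_a$ by $\max\{W_a,n_a/L\}$. Append to the list any arm with $W_a>1/2$
that is not yet on it.
\end{enumerate}

\textbf{2. Duels.} Let $c_1,\dots,c_p$ be the list, and declare $c_p$ champion. For
$j=p-1,\dots,1$, draw $\lfloor\alpha T g(j/8)\rfloor$ new observations from both $c_j$ and the
champion; the arm with the larger average becomes champion. The last champion is the
\emph{challenger} (arm $1$ if the list is empty).\medskip

\textbf{3. Rejections.} Discard all observations. Let $k_0$ be the smallest $k$ with
$\gamma'_k\leq\alpha$, or $k_0=K$ if there is none. To \emph{reject at level $\beta$} is to bring
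each active arm to $\lfloor\beta T\rfloor$ observations and to remove the one with the smallest
average.
\begin{enumerate}
\item[(a)] Activate all arms but the challenger. For $k=K-1,\dots,k_0$, reject at level
$\gamma'_k$.
\item[(b)] Activate the challenger. For $k=k_0,\dots,2$, reject at level
$\max\{\gamma'_k,\alpha\}$.
\end{enumerate}
\textbf{Output:} the remaining active arm.
\end{minipage}}
\end{figure}

In Stage~3, the index $k$ is always the number of active arms, and the levels are non-decreasing.
For $\eps=0$, the strategy is successive rejects with schedule $\gamma$.

\subsection{Analysis of the sweep}

\begin{lemma}\label{lem:budget}
Whatever the observations, the strategy makes at most $T$ pulls.
\end{lemma}

\begin{lemma}\label{lem:sweep}
If $\alpha\,g(\rho)>0$, then
\[
\limsup_{T\to+\infty}\frac1T\ln\P_{\unu}\bigl(\text{there is no }i\leq8\rho\text{ with }
c_i=\star\bigr)\leq-\frac{\alpha\,g(\rho)}{H}\,.
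\]
\end{lemma}

\begin{proof}[Proof sketch]
A run that moves $R$ to $R'$ needs at most $L(R'-R)$ new observations, so the cost of the sweep
is bounded by an integral of $g$. When the estimates are accurate, each run with $x>\mu^\star$
either gives every arm $a$ a share of at most about $4w_a(x)$, or barely samples the suboptimal
arms. Hence $R\leq4\rho-1$ until $x$ reaches $\mu^\star$. The runs are then still long, and the
list is still short. Complete proofs are in Appendices~\ref{app:budget} and~\ref{app:sweep}.
\end{proof}

\subsection{The resulting bound}

\begin{theorem}\label{th:UB}
Let $\cD$ be $\Pall$ or a regular canonical one-parameter exponential family. Fix $K\geq2$, a
schedule $\gamma$, a profile $g$, and $\eps\in[0,1)$. For all bandit problems $\unu$ in $\cD$,
successive rejects with a challenger satisfies
\[
\limsup_{T\to+\infty}\frac1T\ln\P_{\unu}(I_T\neq\star)\leq
-\max\left\{(1-\eps)\min_{2\leq k\leq K}\gamma_k\Gamma_k\,,\ \
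\frac{\eps}{50}\,\frac{g\bigl(\rho(\unu)\bigr)}{C(\unu)}\right\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Whichever arm is the challenger, a rejection among $k$ arms uses at least
$\lfloor\gamma'_kT\rfloor$ observations of each, which gives the first term. For the second term,
Lemma~\ref{lem:sweep} places $\star$ early on the list. It then plays only long duels, becomes the
challenger, and faces only rejections at levels at least $\alpha$. See Appendix~\ref{app:UB}.
\end{proof}

\section{Lower bounds}
\label{sec:LB}

The first two subsections concern $\cD=\Pall$ and put no restriction on the way arms are sampled.
The third one concerns monotonous strategies, in both models.

\subsection{The price of adaptation around each problem}

\begin{theorem}\label{th:local}
Let $\unu$ be a bandit problem in $\Pall$ with $\mu^\star\leq3/4$. Every sequence of strategies
satisfies
\[
\inf_{\ula\in\cN(\unu)}\cE(\ula)\,C(\ula)\lesssim\frac1{\rho(\unu)}\,.
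\]
Moreover, $\rho(\ula)\leq\rho(\unu)+1$ for all $\ula\in\cN(\unu)$.
\end{theorem}

Apply Theorem~\ref{th:UB} with $\eps=1/2$ and with $g$ the uniform density on
$(0,\rho(\unu)+1]$. The infimum above is then at least $1/\bigl(200\rho(\unu)\bigr)$, which proves
\eqref{eq:local}. With $g_0$, a single strategy is within a factor of order $\ln^2(1+\rho)$ of
this optimum around all such $\unu$.

\begin{proof}[Proof sketch]
As in \citet{CL16}, we raise one arm at a time. Raising arm $a$ above a threshold $x$ costs a
divergence of order at most $h_a(x)$ and produces a problem of complexity of order at most
$\sum_b1/h_b(x)$. To reach $\cE\,C\geq\theta$ there, a strategy must give arm $a$ a share of order
$\theta\,w_a(x)$ under $\unu$. These shares sum to at most one. See Appendix~\ref{app:local}.
\end{proof}

\subsection{The two trade-offs are necessary}

\begin{proposition}\label{prop:kraft}
Let $g:(0,+\infty)\to(0,1]$ be non-increasing. If a sequence of strategies satisfies
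$\cE\geq g(\rho)/C$ on all $K$--armed problems in $\Pall$, then $\int_0^Kg\lesssim1$.
\end{proposition}

\begin{proposition}\label{prop:eps}
Let $K\geq3$ and $\theta>0$. Suppose that a sequence of strategies satisfies $\cE\geq\theta B$ on
all $K$--armed problems in $\Pall$, with $B$ as in \eqref{eq:BGS}. Then $\theta\leq1$, and on some
problem of Example~\ref{ex:var},
\[
\cE(\unu)\lesssim\Bigl(1-\theta+\frac1{K\bln K}\Bigr)\frac1{C(\unu)}\,.
\]
\end{proposition}

The first proof uses geometrically spaced expectations, as \citet{Gol26} does, together with
geometrically spaced variances. The second one uses nearly equal Dirac masses. They are in
Appendices~\ref{app:kraft} and~\ref{app:eps}.

\subsection{A larger lower bound for monotonous strategies}

We use the definitions of \citet[Section~4]{BGS23}. A problem is \emph{generic} if its
expectations are distinct, and $(k)$ then denotes its $k$--th best arm. Let $N_a(T)$ be the number
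of pulls of arm $a$. A sequence of strategies is \emph{consistent} if its probability of error
vanishes on all generic problems. It is \emph{monotonous} if, on all of them and for all $k$, we
have $\limsup_T\E[N_{(k)}(T)]/T\leq1/k$. Let $\ell_1(x)\leq\dots\leq\ell_{K-1}(x)$ be the sorted
values of $\Lgt(x,\nu_a)$ for $a\neq\star$.

\begin{theorem}\label{th:mono}
For all consistent and monotonous sequences of strategies and all generic $\unu$ in $\cD$,
\[
\liminf_{T\to+\infty}\frac1T\ln\P_{\unu}(I_T\neq\star)\geq-\min_{2\leq j\leq K}\ \inf_{x\in\cM}
\left\{\frac{\Llt(x,\nu^\star)}{j}
+\min\Bigl\{\ell_{j-1}(x),\ \sum_{i=1}^{j-1}\frac{\ell_i(x)}{i}\Bigr\}\right\}.
\]
The right-hand side is at least $-2\min_k\Gamma_k/k$, except possibly when $\cD=\Pall$ and the
lower end of the support of $\nu^\star$ is the upper end of the support of another arm.
\end{theorem}

For $x\in[\mu_{(j)},\mu_{(j-1)})$, we have $\ell_i(x)=0$ for $i\leq j-2$, and
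$\ell_{j-1}(x)\leq\Lgt(x,\nu_{(k)})$ for all $k\geq j$. Restricting $x$ to these intervals
therefore yields the lower bound of \citet[Section~4.3]{BGS23}. The improvement comes from raising
several arms at once; see Appendix~\ref{app:mono}.

\appendix
\section*{Content of the appendices}

Appendix~\ref{app:A} establishes the properties of $\Hinf$ and $\rho$. Appendix~\ref{app:B} proves
the upper bound, and Appendix~\ref{app:C} the lower bounds. We use three facts from
\citet[Appendices A.2, B.1, C and D.3]{BGS23}. In them, $\phi^\star_\nu$ is the Fenchel-Legendre
transform of the logarithmic moment-generating function of $\nu\in\cD$, and $m(\nu)$ and $M(\nu)$
are the ends of the support of $\nu$.
\begin{itemize}
\item[(F1)] The function $\phi^\star_\nu$ vanishes at $\Ed(\nu)$, is non-increasing before this
point and non-decreasing after it. On $\cM$, it equals $\Lle(\cdot,\nu)$ before this point and
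$\Lge(\cdot,\nu)$ after it.
\item[(F2)] In an exponential family, $\Llt=\Lle$ and $\Lgt=\Lge$ on $\cM$. In $\Pall$, the
functions $\Llt(\cdot,\nu)$ and $\Lle(\cdot,\nu)$ are equal and continuous on $(m(\nu),+\infty)$
and infinite on $(-\infty,m(\nu))$. The symmetric statement holds for $\Lgt$, $\Lge$ and $M(\nu)$.
\item[(F3)] For $x\geq\Ed(\nu)$ and $\eta>0$, the infimum defining $\Lgt(x,\nu)$ may be restricted
to $x<\Ed(\zeta)<x+\eta$.
\end{itemize}

\section{Properties of $\Hinf$ and $\rho$}
\label{app:A}

\subsection{General properties}
\label{app:gen}

The function $\Hinf(\nu,\cdot)$ is non-decreasing and, for $\nu\in\cD$, it vanishes for
$x\leq\Ed(\nu)$. Since its square root is a distance to a set,
\begin{equation}\label{eq:lip}
\bigl|\sqrt{\Hinf(\nu',x)}-\sqrt{\Hinf(\nu,x)}\bigr|\leq\He(\nu',\nu)\leq\sqrt{\KL(\nu',\nu)}\,.
\end{equation}

In an exponential family with (strictly convex) log-partition function $A$,
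\[
\He^2(\nu_\theta,\nu_{\theta'})=
2-2\exp\Bigl(A\bigl(\tfrac{\theta+\theta'}2\bigr)-\tfrac{A(\theta)+A(\theta')}2\Bigr).
\]
For $\theta<\theta'$, this is increasing in $\theta'$ and decreasing in $\theta$. Hence, for
$x>\Ed(\nu)$, the infimum defining $\Hinf(\nu,x)$ is attained at the member with expectation $x$.
Thus $\Hinf(\nu,x)$ is continuous in $x$, positive for $x>\Ed(\nu)$, and non-increasing in
$\Ed(\nu)$.

The set $\Pall$ is weakly compact, $\Ed$ is continuous on it, and $\He^2$ is jointly convex and
weakly lower semi-continuous. It follows that $\Hinf$ is jointly lower semi-continuous and that
$\Hinf(\nu,\cdot)$ is convex. A finite, convex and lower semi-continuous function on $[0,1]$ is
continuous. Positivity for $x>\Ed(\nu)$ follows from Lemma~\ref{lem:var}(i). Finally, let $Q$ be a
Markov kernel on $[0,1]$ such that $\Ed(\zeta Q)\geq\Ed(\zeta)$ for all $\zeta$. By the
data-processing inequality,
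\begin{equation}\label{eq:dp}
\Hinf(\nu Q,x)\leq\Hinf(\nu,x)\,.
\end{equation}
This applies to unbiased rounding. It also applies to any distribution stochastically larger than
$\nu$, since such a distribution equals $\nu Q$ for a kernel $Q$ that only moves points upwards.

\subsection{Proof of Lemma~\ref{lem:var}}

Let $Y(y)=y-\mu$, so that $|Y|\leq1$. Take $\zeta$ with $\Ed(\zeta)\geq\mu+t$. Let $p$ and $q$ be
densities of $\nu$ and $\zeta$ with respect to a common measure, and let $f=\sqrt q-\sqrt p$. Since
$q-p=2\sqrt p\,f+f^2$, the Cauchy-Schwarz inequality gives
\[
t\leq\int Y(q-p)\leq2\sigma\He(\nu,\zeta)+\He^2(\nu,\zeta)\,.
\]
Hence $\He(\nu,\zeta)\geq\sqrt{\sigma^2+t}-\sigma\geq t/\bigl(2\sqrt{\sigma^2+t}\bigr)$, which is
the lower bound in (i).

For the upper bound in (i) and for (ii), we distinguish two cases.

\emph{Case 1: $t\leq\sigma^2/2$.} Let $\mathrm d\zeta=(1+tY/\sigma^2)\,\mathrm d\nu$. This
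distribution has expectation $\mu+t$, and it is stochastically larger than $\nu$ because its
density is increasing. As $-\ln(1+u)\leq-u+u^2$ for $u\geq-1/2$,
\[
\He^2(\nu,\zeta)\leq\KL(\nu,\zeta)\leq\frac{t^2}{\sigma^2}\leq\frac{3}{2\,v(\sigma^2,t)}\,.
\]

\emph{Case 2: $t>\sigma^2/2$.} Then $t\leq3/v(\sigma^2,t)$. Let $\zeta=(1-\pi)\nu+\pi\delta_1$ with
$\pi=t/(1-\mu)$. It is stochastically larger than $\nu$ and has expectation $\mu+t$. Moreover,
$\He^2(\nu,\zeta)\leq2\pi$ and, if $\mu+t<1$, $\KL(\nu,\zeta)\leq-\ln(1-\pi)\leq t/(1-\mu-t)$.

In both cases, couple $X\sim\nu$ and $X'\sim\zeta$ so that $0\leq X'-X\leq1$. Then
$\E[(X'-X)^2]\leq t$, so the variance of $X'$ is at most $2\sigma^2+2t$.

For (iii), any $x\in[\mu-t,\mu]$ is at distance at least $t/2$ from one of the two expectations. We
use $\KL\geq\He^2$ and the lower bound in (i), applied either to $\nu'$ or to the image of $\nu$
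under $y\mapsto1-y$. We conclude with $v(\cdot,t/2)\leq4v(\cdot,t)$. \qed

\subsection{Proof of Lemma~\ref{lem:rho}}

(i) The bounds $1\leq\rho\leq K$ are clear. Choose a threshold $x_a>\mu^\star$ for each suboptimal
arm, and label these arms so that $x_1\geq\dots\geq x_{K-1}$. Let
$S_i=\sum_{a\neq\star}1/h_a(x_i)$ and $d_{a,i}=1/h_a(x_i)-1/h_a(x_{i-1})\geq0$, with the
conventions $S_0=0$ and $1/h_a(x_0)=0$. As $(S_i)$ is non-decreasing,
$w_a(x_a)\leq\sum_{i\leq a}d_{a,i}/S_i$. Summing over $a$,
\[
\sum_{a\neq\star}w_a(x_a)\leq\sum_{i=1}^{K-1}\frac{S_i-S_{i-1}}{S_i}
\leq1+\ln\frac{S_{K-1}}{S_1}\,.
\]
It remains to note that $S_{K-1}\leq H$ and $S_1\geq(K-1)/2$.

(ii) By Appendix~\ref{app:gen}, $1/h_a(x)$ is non-decreasing in $\mu_a$. The $k$--th best arm
therefore has a share at most $1/k$ at every threshold.

(iii) In a group of size $n$, each share is at most $\Lambda/n$. \qed

\section{Proofs for the upper bound}
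\label{app:B}

We realize the observations through independent infinite i.i.d.\ sequences: one per arm for the
sweep, one per arm and per duel, and one per arm for Stage~3. All events whose probabilities we
bound are events on these sequences, so no conditioning on the decisions of the strategy is needed.

\subsection{Proof of Lemma~\ref{lem:budget}}
\label{app:budget}

As $R$ can only grow, the lengths $L$ are non-increasing. At the start of a run of length $L$, at
least $LW_a$ observations of arm $a$ are therefore available. If this run moves $R$ to $R'$, then
$R'\leq R+1$, and the number of pulls in the run is at most
\[
\sum_a(n_a-LW_a)_+=L(R'-R)\leq8\alpha T\int_R^{R'}g(r/4)\,\mathrm dr\,.
\]
Since $R\leq K$ at all times, the sweep makes at most $32\alpha T$ pulls. In particular, $L\leq T$.
The duels make at most $2\alpha T\sum_{j=1}^{K-1}g(j/8)\leq16\alpha T$ pulls.

In Stage~3, we count the observations of each arm when it is rejected or recommended. We have
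$\gamma'_k>\alpha$ for $k<k_0$, and $\max\{\gamma'_{k_0},\alpha\}\leq\gamma'_K+\alpha$. The total,
divided by $T$, is thus at most
\[
\sum_{k=k_0}^{K-1}\gamma'_k+(\gamma'_K+\alpha)+\sum_{k=2}^{k_0-1}\gamma'_k+(\gamma'_2+\alpha)
\leq1-\eps+2\alpha\,.
\]
The three stages together use at most $(1-\eps+50\alpha)T=T$ pulls. \qed

\subsection{Two deviation bounds}

For $z>0$, let $\Omega_T(z)$ be the event on which
\[
\forall a,\ \ \forall n\leq T,\ \ \forall x\in\cG_T,\qquad
\Bigl|\sqrt{n\,\hat h_{a,n}(x)}-\sqrt{n\,h_a(x)}\Bigr|\leq\sqrt{zT}\,.
\]

\begin{lemma}\label{lem:conc}
We have $\limsup_T T^{-1}\ln\P\bigl(\Omega_T(z)^{\mathrm c}\bigr)\leq-z$.
\end{lemma}

\begin{proof}
By a union bound, it suffices to treat one arm $a$ and one $n$, uniformly over $1\leq n\leq T$.

In an exponential family, $\KL(\hat\nu_{a,n},\nu_a)$ is the value of $\phi^\star_{\nu_a}$ at the
sample average $y$. This is (F1) if $y\in\cM$, and both quantities equal $-\ln\nu_a\{y\}$ if $y$ is
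an end of $\cM$. By \eqref{eq:lip} and the Cram\'er-Chernoff bound on each side of $\mu_a$, the
probability of a violation is at most $2\mathrm e^{-zT}$.

In $\Pall$, let $Q_T$ be the rounding kernel, so that $\nu_aQ_T\to\nu_a$ weakly. By \eqref{eq:dp}
and lower semi-continuity, $\Hinf(\nu_aQ_T,\cdot)\to h_a$ pointwise on $[0,1]$. These functions are
monotone and their limit is continuous, so the convergence is uniform. Hence
\[
\eta_T=\sup_{x\in[0,1]}\bigl|\sqrt{\Hinf(\nu_aQ_T,x)}-\sqrt{h_a(x)}\bigr|\longrightarrow0\,.
\]
For large $T$, a violation implies, by \eqref{eq:lip}, that
$n\,\KL(\hat\nu_{a,n},\nu_aQ_T)\geq T(\sqrt z-\eta_T)^2$. The empirical distribution takes at most
$(T+1)^{m_T+1}=\mathrm e^{o(T)}$ values, and each value $\zeta$ has probability at most
$\exp\bigl(-n\,\KL(\zeta,\nu_aQ_T)\bigr)$; see \citet[Section~2.1.1]{DZ98}. The probability of a
violation is thus at most $\mathrm e^{-zT+o(T)}$.
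\end{proof}

\begin{lemma}\label{lem:cramer}
Let $J$ be a set of $k-1\geq1$ suboptimal arms, and let $\overline X_{a,n}$ be averages of
independent $n$--samples from the $\nu_a$. Then
\[
\limsup_{n\to+\infty}\frac1n\ln
\P\Bigl(\overline X_{\star,n}\leq\min_{a\in J}\overline X_{a,n}\Bigr)\leq-\Gamma_k\,.
\]
\end{lemma}

\begin{proof}
The moment-generating functions are finite near the origin. By Cram\'er's theorem in
$\mathbb R^k$ \citep[Corollary~6.1.6]{DZ98}, the left-hand side is at most minus the infimum of
$\phi^\star_{\nu^\star}(y_\star)+\sum_{a\in J}\phi^\star_{\nu_a}(y_a)$ over the closed set
$\{y:y_\star\leq\min_{a\in J}y_a\}$. Given $y$ in this set, let $x$ be the point of
$[\min_{a\in J}\mu_a,\,\mu^\star]$ closest to $y_\star$. By (F1),
$\phi^\star_{\nu^\star}(y_\star)\geq\Lle(x,\nu^\star)$. Now let $a\in J$. If $x\leq\mu_a$, then
$\Lge(x,\nu_a)=0$. Otherwise $\mu_a<x\leq y_\star\leq y_a$, and (F1) gives
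$\phi^\star_{\nu_a}(y_a)\geq\Lge(x,\nu_a)$. The sum is thus at least $\Gamma_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sweep}}
\label{app:sweep}

Fix $0<z<\alpha g(\rho)/H$. Let $s=\sqrt{zT}$ and $L_0=\lfloor8\alpha Tg(\rho)\rfloor$, and let
$x_T$ be the largest point of $\cG_T$ not exceeding $\mu^\star$. We have $x_T\to\mu^\star$ and
$\lim_Ts^2H/L_0<1/8$. As the $h_a$ are continuous, for all large $T$,
\begin{equation}\label{eq:large}
\frac{K+16s^2H}{L_0}\leq2\,,\qquad
K+\sum_{a\neq\star}\frac{4s^2}{h_a(x_T)}<\frac{L_0}2\,,\qquad
h_a(x_T)\geq\frac{h_a(\mu^\star)}4\ \ \text{for }a\neq\star\,.
\end{equation}
We show that for such $T$, on $\Omega_T(z)$, there is an $i\leq8\rho$ with $c_i=\star$. The result
then follows from Lemma~\ref{lem:conc} by letting $z$ increase to $\alpha g(\rho)/H$.

\paragraph{Step 1: a single run.}
Consider a run with threshold $x\geq x_T$, length $L$ and final counters $n_a$. Let
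$Z_a(n)=\bigl(n\,\hat h_{a,n}(x)\bigr)^{1/2}$, so that the run always selects an arm with the
smallest current value of $Z_a$. Let $u$ be the largest of these $L$ successive minima. If
$n_a\geq1$, the last selection of $a$ shows that $Z_a(n_a-1)\leq u$. At a step where the minimum
equals $u$, each arm $a$ has a counter $n'_a\leq n_a$ with $Z_a(n'_a)\geq u$. On $\Omega_T(z)$, we
deduce that for all arms $a$,
\begin{equation}\label{eq:sandwich}
(n_a-1)\,h_a(x)\leq(u+s)^2\qquad\text{and}\qquad n_a\,h_a(x)\geq(u-s)_+^2\,.
\end{equation}
Let $a\neq\star$. There are three cases.
\begin{itemize}
\item If $x>\mu^\star$ and $u\geq3s$, the second inequality gives
$L\geq(u-s)^2\sum_b1/h_b(x)$. As $u+s\leq2(u-s)$, the first one gives $n_a\leq1+4L\,w_a(x)$.
\item If $x>\mu^\star$ and $u<3s$, then $n_a\leq1+16s^2/h_a(x)\leq1+16s^2/h_a(\mu^\star)$.
\item If $x=x_T$, then $h_\star(x)=0$, and \eqref{eq:sandwich} applied to $\star$ gives $u\leq s$.
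Therefore,
\begin{equation}\label{eq:last}
n_a\leq1+\frac{4s^2}{h_a(x_T)}\leq1+\frac{16s^2}{h_a(\mu^\star)}\,.
\end{equation}
\end{itemize}
In all cases, if $L\geq L_0$, then
\begin{equation}\label{eq:share}
\frac{n_a}{L}\leq4\sup_{y>\mu^\star}w_a(y)+\frac{1+16s^2/h_a(\mu^\star)}{L_0}\,.
\end{equation}

\paragraph{Step 2: all runs down to $x_T$.}
We prove by induction that $R\leq4\rho-1$ before and after each of these runs. Initially, $R=0$. If
the bound holds before a run, then $(R+1)/4\leq\rho$, so that $L\geq L_0$. Thus \eqref{eq:share}
holds for this run and for all earlier ones. Its right-hand side does not depend on the run, so it
also bounds the updated $W_a$. Using $W_\star\leq1$ and \eqref{eq:large}, we get, after the run,
\[
R\leq1+4(\rho-1)+\frac{K+16s^2H}{L_0}\leq4\rho-1\,.
\]

\paragraph{Step 3: conclusion.}
By Step~2, the run at $x_T$ takes place and has length $L\geq L_0$. By \eqref{eq:last} and
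\eqref{eq:large}, it satisfies $\sum_{a\neq\star}n_a<L/2$. After this run, $W_\star>1/2$, so that
$\star$ is on the list. At that time, the list has at most $2R\leq8\rho$ entries. \qed

\subsection{Proof of Theorem~\ref{th:UB}}
\label{app:UB}

An error means that $\star$ is rejected at some step of Stage~3. At this step, it has the smallest
average in a set $J\cup\{\star\}$ of $k$ arms, at a deterministic level at least $\gamma'_k$. A union
bound over the finitely many steps and sets $J$, together with Lemma~\ref{lem:cramer}, gives
$\cE(\unu)\geq\min_k\gamma'_k\Gamma_k$.

For the second term, we may assume that $\alpha g(\rho)>0$. An error implies one of three events.
\begin{itemize}
\item There is no $i\leq8\rho$ with $c_i=\star$. By Lemma~\ref{lem:sweep}, this event has exponent
at least $\alpha g(\rho)/H$.
\item We have $c_i=\star$ for some $i\leq8\rho$, and $\star$ loses a duel. This duel has an index
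$j\leq i$, so it uses at least $\lfloor\alpha Tg(\rho)\rfloor$ observations per arm. By
Lemma~\ref{lem:cramer} and a union bound over indices and opponents, the exponent is at least
$\alpha g(\rho)\Gamma_2$.
\item The challenger is $\star$, and it is rejected in Stage~3(b). All levels there are at least
$\alpha$, and $\Gamma_k\geq\Gamma_2$. The exponent is thus at least $\alpha\Gamma_2$.
\end{itemize}
As $g(\rho)\leq g(1)\leq1$, we obtain
$\cE(\unu)\geq\alpha g(\rho)\min\{1/H,\Gamma_2\}=\alpha g(\rho)/C$. \qed

\section{Proofs for the lower bounds}
\label{app:C}

Let $\ula$ and $\ula'$ be problems with different optimal arms, and let $F$ be the event that $I_T$
is not the optimal arm of $\ula'$. The fundamental inequality of \citet{GMS19} states that
\begin{equation}\label{eq:funda}
\sum_{a}\E_{\ula}[N_a(T)]\,\KL(\lambda_a,\lambda'_a)\geq
\kl\bigl(\P_{\ula}(F),\P_{\ula'}(F)\bigr)\geq\P_{\ula}(F)\ln\frac1{\P_{\ula'}(F)}-\ln2\,.
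\end{equation}
Suppose that the probability of error under $\ula$ vanishes, so that $\P_{\ula}(F)\to1$. As in
\citet{Deg23}, let $\omega$ be a limit point of the vectors $\bigl(\E_{\ula}[N_a(T)]/T\bigr)_a$. We
call it a \emph{limit allocation} of $\ula$. Then $\sum_a\omega_a\leq1$. For all $\ula'$ as above that
differ from $\ula$ at a single arm $a$, with a finite divergence,
\begin{equation}\label{eq:cm}
\cE(\ula')\leq\omega_a\,\KL(\lambda_a,\lambda'_a)\,.
\end{equation}

\subsection{Proof of Theorem~\ref{th:local}}
\label{app:local}

\paragraph{Step 1: the price of the neighbors.}
Let $\ula\in\cN(\unu)$ be obtained by modifying arm $a$. Its largest expectation is at least
$\mu^\star$. By \eqref{eq:dp}, $\Hinf(\lambda_a,\cdot)\leq h_a$. At every threshold $y$ above the
expectations of $\ula$, the share of an arm $b\neq a$ in $\ula$ is therefore at most $w_b(y)$. The
optimal arm of $\ula$ is $a$ or $\star$, so at most one of these two arms is suboptimal in $\ula$.
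Bounding its share by $1$ gives $\rho(\ula)\leq\rho(\unu)+1$.

\paragraph{Step 2: the alternatives.}
Since $\mu^\star\leq3/4$, Lemma~\ref{lem:var}(i) gives $1/h_b(x)\asymp v(\sigma_b^2,x-\mu_b)$ for all
arms $b$ and all $x\in(\mu^\star,1]$. Let $S(x)=\sum_b1/h_b(x)$. Note that $v(\sigma^2,\cdot)$ is
decreasing and that $v(\sigma^2,t/c)\leq c^2v(\sigma^2,t)$ for $c\geq1$.

Fix $a\neq\star$ and $x\in(\mu^\star,1]$. Let $t=x-\mu_a$ and $x'=\min\{x+t,\,7/8\}$. Let
$\unu^{a,x}$ be obtained by replacing $\nu_a$ with the distribution $\zeta$ of
Lemma~\ref{lem:var}(ii) that has expectation $x'$. As $x'>\mu^\star$, this problem belongs to
$\cN(\unu)$ and its optimal arm is $a$. As $x'-\mu_a\leq2t$, the variance of $\zeta$ is at most
$2\sigma_a^2+4t$, and
\[
\KL(\nu_a,\zeta)\leq\frac{24}{v(\sigma_a^2,2t)}\lesssim h_a(x)\,.
\]
For $b\neq a$, the gap $x'-\mu_b$ either equals $(x-\mu_b)+t$ or is at least $1/8$. In both cases,
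it is at least $\max\{x-\mu_b,\,t\}/8$. Parts (i) and (iii) of Lemma~\ref{lem:var} then give
\[
C(\unu^{a,x})\lesssim\sum_{b\neq a}v(\sigma_b^2,x-\mu_b)+v(2\sigma_a^2+4t,\,t)\lesssim S(x)\,.
\]

\paragraph{Step 3: conclusion.}
If the probability of error under $\unu$ does not vanish, then $\cE(\unu)=0$ and the infimum is
zero. Otherwise, let $\omega$ be a limit allocation of $\unu$. Since $h_a(x)S(x)=1/w_a(x)$, Step~2
and \eqref{eq:cm} give
\begin{equation}\label{eq:key}
\cE(\unu^{a,x})\,C(\unu^{a,x})\,w_a(x)\lesssim\omega_a\,.
\end{equation}
Let $\theta$ be the infimum in the statement. Taking the supremum over $x$ and summing over
$a\neq\star$ yields $\theta(\rho-1)\lesssim1$. Finally, $h_b(1)\asymp1$ for all $b$, so that
$\rho-1\geq\sum_{a\neq\star}w_a(1)\gtrsim1$. Hence $\rho-1\gtrsim\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:kraft}}
\label{app:kraft}

For $1\leq j\leq K$, let $t_j=4^{-j}/(4K)$ and $\sigma_j^2=2^{-j}/16$, and let $\nu_j$ be uniform on
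the two points $1/2-t_j\pm\sigma_j$. The optimal arm is $K$, and the probability of error under
$\unu$ vanishes because $\cE(\unu)>0$. By Lemma~\ref{lem:var}(i), for $0<t\leq1/2$,
\begin{equation}\label{eq:geo}
\frac1{h_j(1/2+t)}\asymp\frac{2^{-j}}{(t+t_j)^2}+\frac1{t+t_j}\,.
\end{equation}

Fix $k\leq K-1$ and let $x_k=1/2+t_k$. At $t=t_k$, the quantity \eqref{eq:geo} is of order $K^28^j$
for $j\leq k$, and of order $2^{k-j}K^28^k+K4^k$ for $j>k$. Its sum over $j$ is of order $K^28^k$, so
that $w_k(x_k)\gtrsim1$.

For $t\geq t_k$ and $j\geq k$, the quantity \eqref{eq:geo} is of order $2^{-j}/t^2+1/t$. Therefore,
\[
S(1/2+t)\gtrsim\frac{2^{-k}}{t^2}+\frac{K-k+1}{t}\qquad\text{and}\qquad
w_j(1/2+t)\lesssim2^{k-j}+\frac1{K-k+1}\,.
\]
The optimal arm of $\unu^{k,x_k}$ is $k$, with expectation $1/2+3t_k\geq x_k$. By the comparison of
shares in Step~1 of Appendix~\ref{app:local}, there is a universal constant $c$ such that
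\[
\rho(\unu^{k,x_k})\leq1+(k-1)+\sum_{j>k}\ \sup_{y\geq x_k}w_j(y)\leq k+c\,.
\]
The assumption and \eqref{eq:key} now give $g(k+c)\lesssim\omega_k$. As $g\leq1$ is non-increasing,
\[
\int_0^Kg\leq1+c+\sum_{k=1}^{K-1}g(k+c)\lesssim1\,.
\]
This concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:eps}}
\label{app:eps}

Fix $\Delta\in(0,1/4]$, and fix $p\in(0,1)$ so small that $d=-\ln(1-p)$ satisfies $Kd<\Delta^2$. For
$0<\eta<\Delta/K$, let $x_k=1/2-k\eta$ and
\[
\ula=\bigl(\delta_{x_1},\dots,\delta_{x_{K-1}},\,\Ber(1/2-\Delta)\bigr)\,.
\]
Arm $1$ is optimal and $\cE(\ula)\geq\theta B(\ula)>0$. Let $\omega$ be a limit allocation of $\ula$.
Limits and $o(1)$ terms below refer to $\eta\to0$.

For $2\leq k\leq K-1$, replace arm $k$ by $\zeta=(1-p)\delta_{x_k}+p\,\delta_1$, so that
$\KL(\delta_{x_k},\zeta)=d$. For small $\eta$, arm $k$ becomes optimal. We have
$\cL(\delta_{x_j},\zeta)=\Lle(x_j,\zeta)$. This is infinite for $k<j\leq K-1$. For $j<k$, it equals
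$\kl\bigl((x_j-x_k)/(1-x_k),\,p\bigr)$, which tends to $d$. By Pinsker's inequality, the value of
$\cL$ for the Bernoulli arm exceeds $Kd$ for small $\eta$. The value of $B$ on this problem thus
tends to $d/(k\bln K)$, and \eqref{eq:cm} gives $\omega_k\geq\theta/(k\bln K)-o(1)$.

Next, replace arm $1$ by $\zeta=(1-p)\delta_{x_1}+p\,\delta_0$, again at divergence $d$. For small
$\eta$, arm $2$ becomes optimal, and $\cL(\zeta,\delta_{x_2})=\kl(1-x_2/x_1,\,p)\to d$. The value of
$\cL$ is infinite for the other Dirac masses and exceeds $Kd$ for the Bernoulli arm. Hence
$\omega_1\geq\theta/(2\bln K)-o(1)$.

Let $\kappa=1/(K\bln K)$. Summing the above inequalities gives
$\omega_K\leq1-\theta+\theta\kappa+o(1)$. Now let $\unu$ be obtained from $\ula$ by replacing arm $K$
with $\Ber(q)$, where $1/2<q<1$. We have $\cL(\delta_{x_j},\Ber(q))=\kl(x_j,q)\geq\kl(1/2,q)$, so
that, by the assumption and \eqref{eq:cm},
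\[
\theta\kappa\,\kl(1/2,q)\leq\cE(\unu)\leq
\bigl(1-\theta+\theta\kappa+o(1)\bigr)\,\kl(1/2-\Delta,q)\,.
\]
Take $q=3/4$, let $\eta\to0$, and then let $\Delta\to0$. This gives
$\theta\kappa\leq1-\theta+\theta\kappa$, that is, $\theta\leq1$. Finally, take $\Delta=1/(4K)$,
$q=1/2+\Delta$, and $\eta$ so small that the $o(1)$ term is at most $\kappa$. Then $\unu$ is a problem
of Example~\ref{ex:var}, and $\kl(1/2-\Delta,q)\asymp\Delta^2\asymp1/C(\unu)$. \qed

\subsection{Proof of Theorem~\ref{th:mono}}
\label{app:mono}

\paragraph{Step 1: the lower bound.}
Fix $j$ and $x$ such that the quantity in braces is finite, and fix $\eta>0$. Enumerate the
suboptimal arms as $a_1,\dots,a_{K-1}$ so that $\Lgt(x,\nu_{a_i})=\ell_i(x)$, starting with those
whose expectation exceeds $x$. We build a problem $\ula$ from $\unu$ as follows.

For $i=1,\dots,j-1$ in turn, we leave arm $a_i$ unchanged if $\mu_{a_i}>x$. Otherwise, by (F3), we
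choose $\lambda_{a_i}$ with $\KL(\lambda_{a_i},\nu_{a_i})\leq\ell_i(x)+\eta$, whose expectation is
larger than $x$ and smaller than those of $\lambda_{a_1},\dots,\lambda_{a_{i-1}}$.

We leave arm $\star$ unchanged if $\mu^\star<x$. Otherwise, we choose $\lambda_\star$ with
$\Ed(\lambda_\star)<x$ and $\KL(\lambda_\star,\nu^\star)\leq\Llt(x,\nu^\star)+\eta$. Moving
$\lambda_\star$ slightly towards $\nu^\star$, by mixing or along the exponential family, does not
increase this divergence. We may thus assume that its expectation differs from all the others.

The problem $\ula$ is generic. In it, arm $\star$ has rank at least $j\geq2$, and each modified arm
$a_i$ has rank at least $i$. By monotonicity, their expected shares under $\ula$ are asymptotically
at most $1/j$ and $1/i$. Moreover, the shares of the $a_i$ sum to at most $1$. We apply
\eqref{eq:funda} with $\ula'=\unu$, use either of these two bounds for the $a_i$, and let
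$\eta\to0$. This proves the stated inequality.

\paragraph{Step 2: comparison with $\Gamma_k$.}
Fix $k$ and a set $J$ of $k-1$ suboptimal arms, and let $j=\lfloor k/2\rfloor+1$. Both $j$ and
$k-j+1$ are at least $k/2$, and for all $y\in\cM$,
\[
(k-j+1)\,\ell_{j-1}(y)\leq\sum_{i=1}^{k-1}\ell_i(y)\leq\sum_{a\in J}\Lgt(y,\nu_a)\,.
\]
The quantity in braces at $(j,y)$ is thus at most $2D(y)/k$, where
$D(y)=\Llt(y,\nu^\star)+\sum_{a\in J}\Lgt(y,\nu_a)$. It remains to prove that
$\inf_yD(y)\leq\Lle(x,\nu^\star)+\sum_{a\in J}\Lge(x,\nu_a)$ for all $x\in\cM$ at which the
right-hand side is finite.

In an exponential family, this is (F2). In $\Pall$, finiteness implies that
$m(\nu^\star)\leq x\leq M(\nu_a)$ for all $a\in J$. If $x>m(\nu^\star)$, let $y$ increase to $x$. Then
$\Lgt(y,\nu_a)\leq\Lge(x,\nu_a)$, and $\Llt(y,\nu^\star)\to\Lle(x,\nu^\star)$ by (F2). If
$x=m(\nu^\star)$, then $x<M(\nu_a)$ for all $a\in J$, since the degenerate case is excluded. We let
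$y$ decrease to $x$ and argue symmetrically. \qed

\end{document}
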